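\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\dG}{d\Gamma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\no}[1]{{:}#1{:}}
\newcommand{\inn}{{\rm in}}
\newcommand{\out}{{\rm out}}
\begin{document}

\title{Vicious Walkers on a Star Graph with Many Legs,\\
Coulomb Repulsion through the Junction, and the Topological Kondo Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider lattice vicious walkers at density $\rho$ on $M$ half-lines, joined by a junction at which a walker moves to a uniformly chosen leg at rate $\kappa$, and condition them never to meet. For $M\geq3$ the walkers can change their order, and the Karlin--McGregor formula does not apply. We prove that, for all $\kappa>0$, $0<\rho<1$ and every fixed $M\geq M_0(\kappa,\rho)$, the density fluctuations of any infinite-volume limit converge in finite-dimensional distributions to the Gaussian process with covariance $(2\pi)^{-1}\Lambda e^{-|t|\Lambda}$, where $-\Lambda^2$ is the Kirchhoff Laplacian of the star. These are the fluctuations of a Dyson gas in which particles on different legs repel with $2/M$ times the usual force, whatever the value of $\kappa$. The net number of walkers entering a leg in time $t$ has variance asymptotic to $2(1-1/M)\pi^{-2}\log t$. For these values of $M$, this establishes the current splitting predicted by the theory of the topological Kondo effect.
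\end{abstract}

\maketitle

Random walkers that survive only as long as no two of them occupy the same site were named vicious by Fisher \cite{Fis}. Katori and Tanemura \cite{KT} stressed that coarse graining turns this contact rule into a long-range force. On a line, walkers required to survive forever become Dyson's Brownian motion \cite{Dys} at $\beta=2$, and on a half-line they are also repelled by their mirror images. At positive density the Dyson force produces logarithmically correlated Gaussian fluctuations \cite{Spo}. The derivation of this force rests on the determinant of Karlin and McGregor \cite{KM}, which is available because the walkers cannot change their order.

In this Letter we ask which force is generated on a star of $M\geq3$ half-lines, where the walkers can pass one another by using a third leg. For every sufficiently large $M$ we show that the force passes through the junction with a strength that depends only on $M$. On large scales an arbitrarily slow junction behaves in the same way as a fast one, and the current into a leg fluctuates more than the current through a bond of an uninterrupted line.

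The answer was predicted in the language of quantum wires. The corresponding fixed point of a junction was described in \cite{NFLL} and, for bosons, in \cite{TOD}. Hard-core particles on a star were mapped to an impurity problem in \cite{CT,Buc}. This is the topological Kondo model, whose conductance was found to be $2(\delta_{ab}-1/M)$ in natural units for all $M\geq3$ \cite{BC}. Those works use bosonization, the renormalization group and the fusion hypothesis of \cite{AL}, and there is a Bethe ansatz for a model with linear dispersion \cite{ABET}. We know of no earlier proof for a lattice model with any $M\geq3$. Related rigorous results concern a hierarchical Kondo model \cite{BGJ}, long-range order for Ising models on half-planes glued along a line \cite{DGT}, and Gaussian limits of interacting paths in the plane \cite{DKLM}.

The proof has two main parts. For every $M\geq3$, a hidden $O(M)$ symmetry attaches a spin to the junction, and we show that the reflection of long density waves depends only on whether this spin is integer or half-integer. This is a sum rule of Friedel type \cite{Lan}, and we derive it with the Lorentzian pulses of Levitov and collaborators \cite{Lev}. We also exclude the half-integer case for large $M$, by a mean-field argument of the kind used for the BCS model \cite{Haa}. Since the alternative is discrete, this gives exact results at finite $M$.

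{\it Model and result.}
The sites are $(a,x)$ with $1\leq a\leq M$ and $1\leq x\leq L$. A walker jumps from $(a,x)$ to $(a,x+1)$ at rate 1, and to $(a,x-1)$ at rate 1 if $x\geq2$. From $(a,1)$ it jumps to each $(b,1)$, $b\neq a$, at rate $\kappa/M$. We take $0<n<ML$ independent walkers and kill them all as soon as two meet or one steps to $x=L+1$. In terms of hard-core annihilation operators $b_{a,x}$ and $n_{a,x}=b_{a,x}^\dagger b_{a,x}$, the generator is $-H-2n$, where
\begin{equation}
H=-\sum_{a}\sum_{x<L}(b_{a,x}^\dagger b_{a,x+1}+{\rm h.c.})+V,\qquad
V=-\frac{\kappa}{M}B^\dagger B+(\kappa-1)\sum_a n_{a,1},\qquad B=\sum_a b_{a,1}.
\end{equation}
Let $\psi>0$ be the normalized ground state of $H$ with $n$ particles, and let $E_0$ be its energy. Conditioning on survival forever, which is case (B) of \cite{KT}, multiplies the rate of a jump $\eta\to\eta'$ by $\psi(\eta')/\psi(\eta)$. We write $\eta_{a,x}(t)$ for the occupation numbers of the resulting stationary process. Its one-time law is $\psi^2$, and
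\begin{equation}
{\bf E}[F(\eta(0))F'(\eta(t))]=\langle F\psi,e^{-|t|(H-E_0)}F'\psi\rangle .
\label{cov}
\end{equation}
Let $N_a$ be the number of walkers on leg $a$, and put $N=\sum_aN_a$ and $Q_a(t)=N_a(t)-N_a(0)$.

An {\it infinite-volume limit} is a limit of the finite-dimensional distributions of $\eta$, and of ${\rm Var}\,Q_a(t)$, along a sequence with $L\to\infty$ and $n/(ML)\to\rho$. Every such sequence has a convergent subsequence, since (\ref{cov}) bounds the mean square increments of $\eta_{a,x}$ and $N_a$ by $C|t|$. We set
$$
k_F=\pi\rho,\qquad \mu=-2\cos k_F,\qquad v=2\sin k_F .
$$
For real $f=(f_1,\dots,f_M)$ with $f_a\in C_c^\infty(0,\infty)$, define
$$
Z_R(f,t)=\sum_{a,x}f_a(x/R)\,\bigl[\eta_{a,x}(Rt/v)-{\bf E}\,\eta_{a,x}\bigr].
$$
Let $\Lambda^2=-d^2/dx^2$ on the star of $M$ continuous half-lines, with Kirchhoff's condition: functions are continuous at the center, and their outward derivatives sum to zero. We denote by $\Lambda$ its nonnegative square root.

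\medskip
{\bf Theorem.} {\it For every $\kappa>0$ and $0<\rho<1$ there is $M_0\geq3$ such that the following hold for every $M\geq M_0$ and every infinite-volume limit.

{\rm (i)} As $R\to\infty$, the finite-dimensional distributions of $Z_R$ converge to those of the centered Gaussian process $Z$ with
\begin{equation}
{\bf E}[Z(f,s)Z(g,t)]=\frac1{2\pi}\langle f,\Lambda e^{-|t-s|\Lambda}g\rangle .
\label{main}
\end{equation}

{\rm (ii)} As $t\to\infty$,}
\begin{equation}
{\rm Var}\,Q_a(t)\sim\frac{2}{\pi^2}\Bigl(1-\frac1M\Bigr)\log t .
\label{flux}
\end{equation}
\medskip

To make (\ref{main}) explicit, put ${\sf O}_{ab}=2/M-\delta_{ab}$. Unfold $f$ to a function on the line by setting ${\cal E}f(y)=f(-y)$ for $y<0$ and ${\cal E}f(y)={\sf O}f(y)$ for $y>0$. The average over the legs is extended evenly and the rest oddly, so ${\cal E}/\sqrt2$ is an isometry that carries $\Lambda$ to $|d/dy|$. On neutral charge distributions $\pi\Lambda^{-1}$ therefore has the kernel
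$$
-\log|x-y|+\Bigl(1-\frac2M\Bigr)\log(x+y)\quad\mbox{on one leg},\qquad
-\frac2M\log(x+y)\quad\mbox{between two legs}.
$$
Thus $Z$ is the linearization of Dyson's dynamics at $\beta=2$ with this pair potential. The coefficient in (\ref{flux}) should be compared with its value $1/\pi^2$ on a line.

The constant $M_0$ comes from a compactness argument and is not explicit. The rest of the Letter proves the Theorem.

{\it Fermions and the hidden symmetry.}
We use the Jordan--Wigner transformation of \cite{CT,Buc}. Take anticommuting Hermitian unitaries $\zeta_1,\dots,\zeta_M$ on an auxiliary space, and set
$$
c_{a,x}=\zeta_a(-1)^{\sum_{y>x}n_{a,y}}b_{a,x},\qquad \gamma_a=\zeta_a(-1)^{N_a}.
$$
The $c_{a,x}$ are canonical fermions. The $\gamma_a$ anticommute with them and satisfy $\{\gamma_a,\gamma_b\}=2\delta_{ab}$, and $b_{a,1}=\gamma_ac_{a,1}$. We write $c^\dagger(f)=\sum_i f_ic_i^\dagger$ and $\dG(G)=\sum_{i,j}G_{ij}c_i^\dagger c_j$, and often omit the leg index. Then
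\begin{equation}
H-\mu N=\dG(1\otimes h)+V,\qquad B=\sum_a\gamma_ac_{a,1}.
\label{ferm}
\end{equation}
Here $h$ is the restriction to a leg of the operator on $\ell^2({\bf Z})$ with symbol $e(k)=-2\cos k-\mu$.

Let $E_{ab}$ be the $M\times M$ matrix units. For $a\neq b$ and a finitely supported real function $A$ with $A(1)=1$, put
$$
\sigma^{ab}=i(E_{ab}-E_{ba}),\qquad S^{ab}=\tfrac i2\gamma_a\gamma_b,\qquad
Y^{ab}(A)=S^{ab}+\dG(\sigma^{ab}\otimes A).
$$
This operator rotates the vectors $(\gamma_a)$ and $(c_{a,1})$ in the same way, and so it commutes with $V$. Note that $e^{2\pi iS^{ab}}=-1$.

Now let $L=\infty$. An operator is {\it local} if it is a polynomial in the $c$, $c^\dagger$ and $\gamma$, and we put $\delta(O)=[H-\mu N,O]$. A state $\omega$ is a {\it ground state} if $\omega(O^\dagger\delta(O))\geq0$ for all local $O$. We use the following standard facts about finite-range interactions \cite{BR}. The finite-volume Heisenberg evolutions converge in norm on local operators. In the cyclic representation of a ground state, with cyclic vector $\Omega$, the limiting evolution is generated by an operator $K\geq0$ with $K\Omega=0$ and $[K,O]=\delta(O)$. The local vectors $O\Omega$ form a core for $K$.

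Let $\omega_L$ be the state given by $\psi$ and any state of the auxiliary space. We check that every limit point $\omega$ is a ground state. The required inequality is immediate when $[N,O]=0$, and cross terms between operators of different charges vanish. So suppose that $[N,O]=qO$ with $q>0$.

The free part of $H$ has expectation within $2\|V\|$ of its $n$-particle minimum. Hence $\sum_j|\epsilon_j-\mu_L|p_j\leq C$. Here $\epsilon_j$ are the energies of the sine modes $\phi_j$ of the legs, $\mu_L\to\mu$ is their Fermi level, and $p_j$ is the probability that mode $j$ is not occupied as in the Fermi sea. Among the modes with $L^{-1/4}\leq\mu_L-\epsilon_j\leq2L^{-1/4}$ we can therefore choose $q$ with $p_j\to0$. Apply the inequality in $\omega_L$ to the neutral operator $Oc(\phi_1)\cdots c(\phi_q)$. Since $\|\phi_j\|_\infty\to0$, its limit is $\omega(O^\dagger([H,O]-q\mu O))\geq0$. For $q<0$ we use empty modes above $\mu_L$ instead.

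From now on $\xi$ is any unit vector in $\ker K$, in the representation of any ground state, and $\Pi_E$ is the spectral projection of $K$ on $[0,E]$. The symbol $\simeq$ means that the norm of the difference tends to zero as $R\to\infty$. Constants may depend on $M$ unless we say otherwise. Lemmas 1--3 and Proposition 1 below also hold, with the same proofs, when $V$ is replaced by $0$.

{\it Estimates in the legs.}
If $f$ vanishes at $x=1$, then $(K+E)c(f)\xi=c((E-h)f)\xi$. Iterating and using $K\geq0$, we get $\|c(f)\xi\|\leq E^{-3}\|(h-E)^3f\|$ for $E>0$, provided that $f$ vanishes for $x\leq3$. The same bound, with $|E|$, holds for $c^\dagger(f)$ when $E<0$. For $f(y)=\chi(y/R)e^{iky}$ with $\chi\in C_c^\infty(0,\infty)$, the choice $E=e(k)$ gives
\begin{equation}
\left.\begin{array}{ll}\|c(f)\xi\|&\mbox{if }e(k)\geq0\\ \|c^\dagger(f)\xi\|&\mbox{if }e(k)\leq0\end{array}\right\}
\leq \frac{CR^{1/2}}{(1+R|e(k)|)^{3}},
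\label{packet}
\end{equation}
with $C$ independent of $M$.

On $\ell^2({\bf Z})$ let $P$ be the projection on $|k|<k_F$, and let $\bar P=1-P$. Let $u$ be the velocity operator, with symbol $2\sin k$, and put $d=u^2-v^2$, so that $|d(k)|\leq C|e(k)|$. For bookkeeping we add empty sites $y\leq0$ to each leg. For $y\geq1$ we have
\begin{equation}
\|c(\bar P\delta_y)\xi\|+\|c^\dagger(P\delta_y)\xi\|\leq Cy^{-1/2},\qquad
\|c(\bar Pd\delta_y)\xi\|+\|c^\dagger(Pd\delta_y)\xi\|\leq Cy^{-3/2}.
\label{point}
\end{equation}
To see this, multiply each test function by $\chi(\cdot/y)$, where $\chi=1$ on $[1/2,2]$, and integrate (\ref{packet}) over $k$. The discarded tails obey the same bounds in $\ell^2$, because the kernels of $P$ and $Pd$ decay as $|y-y'|^{-1}$ and $|y-y'|^{-2}$.

For a finite one-particle matrix $G$ and a function $\epsilon\geq0$, set
$$
\no{G}=\dG(G)-\tr(PG),\qquad [\epsilon]=\sum_{y\geq1}\epsilon(y)y^{-1/2}+\Bigl(\sum_{y\geq1}\epsilon(y)^2\Bigr)^{1/2}.
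$$

\medskip
{\bf Lemma 1.} {\it If the rows and columns of $G$ at position $y$ have norms at most $\epsilon(y)$, then $\|\no{G}\,\xi\|\leq C[\epsilon]$. If $T$ is a fixed $M\times M$ matrix and $g$ is real, finitely supported and zero for $y\leq3$, then}
$$
\|\no{T\otimes gd}\,\xi\|\leq C[\,|\nabla g|\,]+C\sum_y|g(y)|y^{-3/2}.
$$

{\it Proof.} Write $G=G\bar P+PGP+G'$ with $G'=\bar PGP$. We have
$$
\dG(G\bar P)=\sum_yc^\dagger(G\delta_y)c(\bar P\delta_y),\qquad
\dG(PGP)-\tr(PG)=-\sum_yc(PG^\dagger\delta_y)c^\dagger(P\delta_y),
$$
and (\ref{point}) bounds the action of both on $\xi$. Since $[\dG(G'^\dagger),\dG(G')]\leq\dG(G'^\dagger G')\leq\|G'\|_{\rm HS}^2$, we also have $\|\dG(G')\xi\|\leq\|\dG(G'^\dagger)\xi\|+\|G'\|_{\rm HS}$. The matrix $G'^\dagger$ is treated like $G\bar P$. This proves the first bound.

For $G=gd$, keep $d$ next to $\bar P$ in the first piece. In $PGP$ and $G'^\dagger$ place it next to the left factor $P$, and let $c^\dagger(Pd\delta_y)$ act on $\xi$. The second estimate of (\ref{point}) then applies, and the commutator $[g,d]$ is handled as before. Finally $\|\bar PgdP\|_{\rm HS}\leq C\|\nabla g\|_2$, because $|d(k')|\leq C|1-e^{i(k-k')}|$ when $e(k')<0<e(k)$. $\square$

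\medskip
{\bf Lemma 2.} {\it Fix $s>0$, and let $I$ be an interval of length $\ell$ at distance $x\geq\ell^{1+s}$ from the junction. On the algebra generated by the $c_{a,y}$, $y\in I$, the norm distance between the state $\xi$ and the Fermi sea $P$ on ${\bf Z}$ tends to zero as $\ell\to\infty$.}
\medskip

{\it Proof.} Let $e_j$ be an orthonormal eigenbasis of $1_IP1_I$ in $\ell^2(I)$, with eigenvalues $p_j$, and put $\tau=(\log\ell)^{-4}$. Label $e_j$ empty if $p_j<\tau$, and full if $p_j>1-\tau$. Otherwise replace it by $\bar Pe_j/\sqrt{1-p_j}$, labeled empty, and $Pe_j/\sqrt{p_j}$, labeled full. These vectors are orthonormal and their span contains $\ell^2(I)$.

By (\ref{point}), in either of the two states the expected number of modes that disagree with their labels is at most
$$
C\tau^{1/2}\sum_j\sqrt{p_j(1-p_j)}+C\ell/(\tau x).
$$
The sum is the trace norm of $1_{I^c}P1_I$. Up to diagonal unitaries, this matrix is a combination of four copies of $1/(i+j-1)=\int_0^1r^{i-1}r^{j-1}dr$, with $i\geq1$ and $1\leq j\leq\ell$. The integral representation bounds its trace norm by $C\log\ell$. The expected number of disagreements therefore tends to zero, and both states approach the same pure state in norm. $\square$

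\medskip
{\it Incoming and outgoing waves.}
Define the asymptotic fields
$$
c^{\out}(f)=\lim_{t\to+\infty}e^{itK}c(e^{-ith}f)e^{-itK},\qquad
c^{\inn}(f)=\lim_{t\to-\infty}e^{itK}c(e^{-ith}f)e^{-itK}.
$$
Since $\|[V,c_{a,1}]\|\leq2\kappa+1$, the time derivative has norm at most $(2\kappa+1)|(e^{-ith}f)(1)|$. Also $|\langle\delta_1,e^{-ith}\delta_y\rangle|=|yJ_y(2t)/t|\leq y|t|^{-4/3}$, by the bound $|J_y(s)|\leq|s|^{-1/3}$ \cite{Lda}. Hence the limits exist in norm, first for finitely supported $f$ and then for all $f$.

For $\sharp=\inn$ or $\out$, the $c^\sharp$ are canonical fermions that evolve freely under $K$. Because $K\geq0$, the vector $\xi$ is their Fermi sea: it is annihilated by $c^\sharp(f)$ if $f$ has positive energy, and by $c^{\sharp\dagger}(f)$ if $f$ has negative energy.

Let $f(y)=R^{-1/2}\chi((y-x)/R)e^{iky}$, with $\chi\in C_c^\infty(0,\infty)$ and $0\leq x\leq R^2$. Then, with $C$ independent of $M$,
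\begin{equation}
\|c(f)-c^{\out}(f)\|\leq C/R\quad(k\mbox{ near }k_F),\qquad
\|c(f)-c^{\inn}(f)\|\leq C/R\quad(k\mbox{ near }-k_F).
\label{moller}
\end{equation}
Indeed, express $e^{-ith}$ by the method of images and split $f$ with a fixed smooth momentum cutoff around $\pm k_F$. For the main part, integration by parts bounds the amplitude at site 1 by any negative power of $R+|t|$ when $\pm t\geq0$. The remainder $f''$ has $\sum_y|yf''(y)|\leq C/R$, and the Bessel bound applies to it.

We use the sine transform to label the modes of $h$ by their rescaled energy $p=RE/v$, and write $c_a^\sharp(p)$ for the fields normalized in $p$. Put $K_R=RK/v$ and $\hat\varphi(p)=\int\varphi(y)e^{-ipy}dy$. Integrating over the energy band, define the density waves
$$
I^\sharp(T,\varphi)=\frac1{2\pi}\iint_{p>0>p'}\hat\varphi(p-p')\sum_{a,b}T_{ab}\,c_a^{\sharp\dagger}(p)c_b^\sharp(p')\,\xi\;dp\,dp' .
$$
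These vectors are orthogonal to $\xi$, and a function $m(K_R)$ acts on them by multiplying $\hat\varphi(p)$ by $m(p)$. As $R\to\infty$,
\begin{equation}
\langle I^\sharp(T_1,\varphi_1),I^\sharp(T_2,\varphi_2)\rangle\to
\frac{\tr(T_1^\dagger T_2)}{4\pi^2}\int_0^\infty\overline{\hat\varphi_1}\,\hat\varphi_2\;p\,dp .
\label{gram}
\end{equation}
Their norms are at most the limiting norms, so the definition extends to all $\hat\varphi\in L^2((0,\infty),p\,dp)$.

\medskip
{\bf Lemma 3.} {\it Let $f\in C_c^\infty(0,\infty)$, $f_R(y)=f(y/R)$ and $\check f(y)=f(-y)$. Let $q$ be a translation-invariant operator of finite range, with symbol $q(k)$. Modulo multiples of $\xi$,
\begin{equation}
\dG(T\otimes f_Rq)\xi\simeq q(k_F)I^{\out}(T,f)+q(-k_F)I^{\inn}(T,\check f).
\label{boson}
\end{equation}
No multiple of $\xi$ is needed if $\tr T=0$. Moreover, with $C$ independent of $M$ and $\xi$,}
\begin{equation}
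\|\dG(\sigma^{ab}\otimes f_Rq)\xi\|\leq C,\qquad
\|\Pi_E\,\dG(\sigma^{ab}\otimes f_R)\xi\|\leq C\bigl[(ER)^{1/4}+R^{-1/2}\bigr].
\label{low}
\end{equation}

{\it Proof.} Take a real $\chi\in C_c^\infty(0,\infty)$ equal to 1 near the support of $f$. Let $e_j$ be the orthonormal plane waves, with momenta $k_j$, on an interval of length of order $R$ that contains the support of $\chi_R$. For large $R$,
$$
f_Rq=\sum_jq(k_j)\,|f_Re_j\rangle\langle\chi_Re_j| .
$$
In the second quantization of this sum, reverse the order of the two fermions when $e(k_j)<0$. This costs a scalar proportional to $\tr T$. By (\ref{packet}), the $j$th term applied to $\xi$ then has norm at most $C(1+R|e(k_j)|)^{-2}$. This proves the first bound in (\ref{low}), and shows that the terms with $R|e(k_j)|>J$ contribute $O(1/J)$.

In the other terms, (\ref{moller}) lets us replace $c$ by $c^{\out}$ or $c^{\inn}$, according to the sign of $k_j$. Each resulting bilinear acts on its Fermi sea as a scalar plus the creation of a particle--hole pair. In the variable $p$, a packet $R^{-1/2}g(y/R)e^{\pm ik_Fy}$ converges to $\pm i$ times the unitary Fourier transform of $g(\pm y)$. So, as $R\to\infty$ and then $J\to\infty$, the pair kernels converge in $L^2$ to those of multiplication by $f$ and by $\check f$. This is (\ref{boson}).

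For the last bound, consider a term $c_a^{\sharp\dagger}(f_Re_j)c_b^\sharp(\chi_Re_j)\xi$ with $a\neq b$, and split $f_Re_j$ according to energy. The part with energy below $0$ gives zero, after we anticommute it onto $\xi$. The part with energy above $E$ is killed by $\Pi_E$. The rest has norm at most $C(ER)^{1/2}$. With $s=(ER)^{1/2}+1/R$, the total is therefore at most $C\sum_j\min\{s,(1+R|e(k_j)|)^{-2}\}\leq Cs^{1/2}$. $\square$

\medskip
{\it The spin of the junction.}
Fix a smooth nonincreasing function $A_1$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For dyadic $R$ put $A_R(y)=A_1(y/R)$ and $Y_R^{ab}=Y^{ab}(A_R)$. An {\it $r$-cutoff} is a finite convex combination of the $A_R$ with $R\geq r$. It equals 1 on $[0,r]$ and satisfies $|A'(y)|\leq C/y$.

\medskip
{\bf Proposition 1.} {\it Let $M\geq3$. There are bounded Hermitian operators $Y_\infty^{ab}$ on $\ker K$ such that
\begin{equation}
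\|Y_\infty^{ab}\xi-\Pi_0Y_R^{ab}\xi\|\leq CR^{-1/2},
\label{yinf}
\end{equation}
with $C$ independent of $M$. Given $r$, $\varepsilon>0$ and a compact set of vectors $\xi$, some $r$-cutoff $A$ satisfies, on this set and for all $a\neq b$,
\begin{equation}
\|Y^{ab}(A)\xi-Y_\infty^{ab}\xi\|\leq\varepsilon .
\label{mazur}
\end{equation}
The operator $U=\exp(2\pi iY_\infty^{ab})$ does not depend on $a,b$, and $U^2=1$.}
\medskip

{\it Proof.} The second bound in (\ref{low}) applies to $Y_{2R}-Y_R$. With $E=0$ it shows that $\Pi_0Y_R\Pi_0$ converges in norm, and gives (\ref{yinf}). With $E=1/R$, summed over the dyadic scales below $R$, it gives $\|\Pi_{1/R}Y_R\xi\|\leq C$.

Since $Y_R$ commutes with $V$, we have $KY_R\xi=\dG(\sigma\otimes[h,A_R])\xi$. Up to entries $O(R^{-2})$, the commutator $[h,A_R]$ equals $-iR^{-1}A_1'(y/R)u$. Lemmas 1 and 3 give $\|KY_R\xi\|\leq C/R$. Thus $Y_R\Pi_0$ is uniformly bounded, and $Y_R\xi\to Y_\infty\xi$ weakly. Mazur's lemma, applied to finitely many vectors and generators at once, gives (\ref{mazur}) on finite sets. Uniform boundedness extends it to compact sets.

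If $\tilde A=1$ on the support of $A$, the commutator $[Y^{ab}(\tilde A),Y^{cd}(A)]$ is the combination of the $Y(A)$ prescribed by the Lie algebra $so(M)$. Taking matrix elements in $\ker K$ and using (\ref{mazur}), we see that the $Y_\infty^{ab}$ represent $so(M)$. They generate a unitary representation of the simply connected group ${\rm Spin}(M)$, and $U$ is the image of its element $-1$. $\square$

\medskip
{\it The case of many legs.}
We now show that the spin is an integer when $M$ is large.

\medskip
{\bf Proposition 2.} {\it There is $M_0(\kappa,\rho)$ such that $U=1$ for every $M\geq M_0$ and every ground state.}
\medskip

{\it Proof.} If $U\xi=-\xi$, then $\|Y_\infty^{ab}\xi\|\geq1/2$ for all $a\neq b$. In view of (\ref{yinf}), it suffices to prove the following. For fixed $R$ and any sequence of vectors $\xi$ with $M\to\infty$, the average of $\|\Pi_0Y_R^{ab}\xi\|^2$ over $a\neq b$ tends to zero along a subsequence. Let $\omega_M$ be the state $\xi$ averaged over permutations of the legs. Since $\Pi_0\delta(O)\xi=0$, the average in question is at most
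\begin{equation}
\omega_M\bigl(|Y_R^{12}-\delta(O)|^2\bigr)
\label{trial}
\end{equation}
for every local $O$, where $|X|^2=X^\dagger X$.

Put $m=B/M$. The operators $m$, $\delta(m)$, $\delta^2(m)$ and their adjoints are polynomials, with bounded coefficients, in averages over the legs of even one-leg operators. They are therefore bounded uniformly in $M$. Up to $O(1/M)$ they commute with one another and with any fixed local operator on legs 1 and 2. In particular,
$$
\|K^{1/2}m\xi\|^2+\|K^{1/2}m^\dagger\xi\|^2=\langle\xi,[m^\dagger,\delta(m)]\xi\rangle=O(1/M).
$$
As $K^2m\xi$ and $K^2m^\dagger\xi$ are bounded, it follows that $\delta(m)\xi$ and $\delta(m^\dagger)\xi$ tend to zero.

Let $F$ be a polynomial in $z,\bar z$, and let $O$ be local on legs 1 and 2. By the asymptotic commutativity, along a subsequence,
$$
\omega_M(F(m)O)\to\int F(z)\,\omega_z(O)\,w(dz),
$$
where $w$ is a probability measure on the closed unit disc and the $\omega_z$ are states of the two legs. Put $h'=h+(\kappa-1)|\delta_1\rangle\langle\delta_1|$, and let $\delta_z$ be the commutator with the quadratic Hamiltonian
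$$
H_z=\dG(1\otimes h')-\kappa\sum_a(\bar z\,\gamma_ac_{a,1}+{\rm h.c.}).
$$
The preceding estimates give
\begin{equation}
\delta(F(m)O)\xi=F(m)\,\delta_z(O)|_{z=m}\,\xi+o(1).
\label{mf}
\end{equation}
Hence $\int|F|^2\omega_z(O^\dagger\delta_z(O))\,w(dz)\geq0$, and $\omega_z$ is a ground state of $H_z$ for $w$-almost every $z$.

We claim that $w(\{0\})=0$. Suppose not. Take a real, finitely supported $f$, and put
$$
o_a=\gamma_a\bigl(c_a(f)+c_a^\dagger(f)\bigr),\qquad {\cal U}=\exp\Bigl(s\sum_ao_a\Bigr),\qquad s\in{\bf R}.
$$
The $o_a$ are anti-Hermitian and commute. The vector ${\cal U}F(m)\xi$ has nonnegative energy, and $F(m)\xi$ has bounded energy. So the expectation of $({\cal U}^\dagger K{\cal U}-K)/M$ in $F(m)\xi$ is at least $-O(1/M)$. The quartic term of $V$ contributes $\kappa|m|^2-\kappa|{\cal U}^\dagger m{\cal U}|^2$ to this operator. We apply the Cauchy--Schwarz inequality to the last term, let $M\to\infty$, and then take $F=(1-|z|^2)^j$ with $j\to\infty$. This yields
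$$
\omega_0\bigl(e^{-so_1}H_0e^{so_1}-H_0\bigr)\geq\kappa\,\bigl|\omega_0(e^{-so_1}b_{1,1}e^{so_1})\bigr|^2 .
$$
In $\omega_0$ the fermions fill the negative energy modes of $h'$, and $\omega_0(b_{1,1})=0$ by permutation symmetry. The terms of order $s^2$ give
$$
\langle f,|h'|f\rangle\geq\kappa\,\langle f,{\rm sgn}(h')\delta_1\rangle^2 ,
$$
which extends to all real $f\in\ell^2$. For $f=h'^{-1}1_{|h'|>\tau}\delta_1$ it says that $\kappa\langle\delta_1,|h'|^{-1}1_{|h'|>\tau}\delta_1\rangle\leq1$. But the spectral density of $h'$ at $\delta_1$ is continuous and positive inside the band, as it is for $h$, by the rank-one resolvent formula. The left side therefore diverges as $\tau\to0$. This proves the claim.

For $z\neq0$ the derivation $\delta_z$ has no zero mode $s\gamma_a+c_a(f)+c_a^\dagger(g)$. Indeed, $f$ and $g$ would be square-summable solutions of $(hf)(y)=0$ for $y\geq2$. They vanish because $0$ lies inside the band, and then $sz=0$. Consequently $\omega_z$ is the unique Fock ground state of $H_z$, and its cyclic vector $\Omega_z$ spans the zero-energy space. Changing the signs of $\gamma_1$ and all $c_{1,x}$ preserves $H_z$ and reverses $Y_R^{12}$, so $\omega_z(Y_R^{12})=0$.

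In the direct integral over $z$, any vector orthogonal to all the $F(z)\delta_z(O)\Omega_z$ is fiberwise a multiple of $\Omega_z$. It is then orthogonal to $Y_R^{12}\Omega_z$. Thus $Y_R^{12}\Omega_z$ lies in the closed span of the $F(z)\delta_z(O)\Omega_z$. By (\ref{mf}), the limit of (\ref{trial}) can be made arbitrarily small with trial operators $\sum_iF_i(m)O_i$. $\square$

\medskip
{\it Reflection of density waves.}
The next result, which holds for every $M\geq3$, is the sum rule announced above.

\medskip
{\bf Proposition 3.} {\it Let $M\geq3$, and let $\xi$ be an eigenvector of $U$. Denote the eigenvalue again by $U=\pm1$. For $\varphi\in C_c^\infty({\bf R})$ and $a\neq b$,}
\begin{equation}
I^{\out}(1,\varphi)\simeq I^{\inn}(1,\varphi),\qquad
I^{\out}(E_{aa}-E_{bb},\varphi)\simeq-U\,I^{\inn}(E_{aa}-E_{bb},\varphi).
\label{refl}
\end{equation}

{\it Proof.} {\it Step 1: a moving profile.} Let $\phi$ be a real smooth function, depending on $R$, with support in $[-R^{1.1},R^{1.1}]$. Assume that $\int|\phi'|\leq C$ and $|\phi^{(j)}|\leq CR^{-j}$ for $j\leq2$. We consider times $|t|\leq R^{1.1}$. For a fixed $r$-cutoff $A$ with $r$ large, put $\tilde y=\int_0^y(1-A)$ and
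$$
\alpha_\pm=\tfrac12\bigl[\phi(\tilde y-vt)\pm\phi(-\tilde y-vt)\bigr],\qquad
\Theta_t=\alpha_++\frac{\alpha_-u+u\alpha_-}{2v},\qquad \vartheta(t)=\phi(-vt).
$$
Near the junction $\Theta_t$ is the scalar $\vartheta(t)$. If a prime on $\alpha_\pm$ denotes $\partial/\partial\tilde y$, then $\dot\alpha_\pm=-v\alpha_\mp'$. Also $i[h,\alpha]=(\partial_y\alpha)u$ up to second derivatives of $\alpha$. Hence, up to second derivatives,
$$
\dot\Theta_t+i[h,\Theta_t]=-vA\alpha_-'-A\alpha_+'u+g_td,\qquad g_t=(1-A)\alpha_-'/v .
$$
On the support of $A$ we have $-v\alpha_-'=\dot\vartheta+O_A(R^{-2})$ and $\alpha_+'=O_A(R^{-2})$. Therefore
\begin{equation}
D_t\equiv\dot\Theta_t+i[h,\Theta_t]=\dot\vartheta A+g_td+G_t ,
\label{D}
\end{equation}
where $G_t$ has bounded range. The entries at position $y$ of $G_t$, of $\nabla g_t$ and of $[D_t,\Theta_t]$ are all bounded by
$$
\epsilon_t(y)=C|\dot\vartheta|\,y^{-1}1_{y\geq r/2}+C_AR^{-2}1_{y\leq CR^{1.1}} .
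$$
For the commutator we use that the coefficients of $\Theta_t$ are $O(1)$ with gradients $O(1/R)$, while those of $D_t-G_t$ are $O(1/R)$ with gradients $O(\epsilon_t)$. Since $\int|\phi'|\leq C$,
\begin{equation}
\int\Bigl([\epsilon_t]+\sum_y|g_t(y)|y^{-3/2}\Bigr)dt\leq Cr^{-1/2}+C_AR^{-0.35}.
\label{err}
\end{equation}
By Lemma 1 we may thus replace $D_t$ by $\dot\vartheta A$ in a bilinear acting on $\ker K$. The cost is a scalar and an error whose time integral is bounded as in (\ref{err}).

{\it Step 2: conservation of particles.} Let $T$ be diagonal. Take $\phi(y)=\varphi(y/R)$ with $\varphi$ real, and let ${\cal J}_T=i[V,\sum_aT_{aa}n_{a,1}]$ be the corresponding current at the junction. Apart from the scalar and the error just described,
$$
\frac d{dt}\,e^{itK}\dG(T\otimes\Theta_t)\xi=e^{itK}\bigl[\vartheta\,{\cal J}_T+\dot\vartheta\,\dG(T\otimes A)\bigr]\xi .
$$
Integrate over $|t|\leq t_0R$, where $t_0$ is so large that the support of $\varphi$ lies inside $(-vt_0,vt_0)$. By (\ref{boson}) and Lemma 1, the two boundary terms are $I^{\out}(T,\varphi)$ and $I^{\inn}(T,\varphi)$, up to $o(1)$ and multiples of $\xi$. The term with $\dot\vartheta$ is $-iK_R\hat\varphi(K_R)$ applied to a fixed vector, and it tends to zero by dominated convergence. Letting $R\to\infty$ and then $r\to\infty$, we obtain, modulo multiples of $\xi$,
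\begin{equation}
I^{\out}(T,\varphi)-I^{\inn}(T,\varphi)\simeq(R/v)\,\hat\varphi(K_R){\cal J}_T\,\xi .
\label{cons}
\end{equation}
Since ${\cal J}_1=0$, this proves the first part of (\ref{refl}).

{\it Step 3: a moving rotation.} Fix $a\neq b$ and drop these indices from $\sigma$, $S$ and $Y$. Put
$$
\Xi_t=\exp\bigl(i\,\dG(\sigma\otimes\Theta_t)\bigr),\qquad W_t=\Xi_te^{i\vartheta(t)S}.
$$
The local unitary $W_t$ commutes with $V$. For $\xi'\in\ker K$, Duhamel's formula gives
$$
(\partial_t+iK)W_t\xi'=iW_t\Bigl[\dot\vartheta S+\int_0^1\dG\bigl(e^{-is\sigma\otimes\Theta_t}(\sigma\otimes D_t)e^{is\sigma\otimes\Theta_t}\bigr)ds\Bigr]\xi' .
$$
The conjugation changes $\sigma\otimes D_t$ by an integral of conjugates of $i\sigma^2\otimes[D_t,\Theta_t]$. The kernel of $e^{is\sigma\otimes\Theta_t}$ decays exponentially, so this change has rows and columns bounded by $C\sum_{y'}e^{-|y-y'|}\epsilon_t(y')$. By Lemma 1 the bracket therefore acts on $\xi'$ as $\dot\vartheta\,Y(A)+\dot\chi(t)$, up to an error controlled by (\ref{err}). The real number $\dot\chi(t)$ is a trace against $P$. It depends neither on $\xi'$ nor on $V$.

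We apply this to $\xi'=e^{-i\vartheta(t)Y_\infty}\xi$, which stays in a compact set, and choose $A$ by (\ref{mazur}). It follows that
\begin{equation}
e^{-i\chi(t)}\,e^{itK}\,W_t\,e^{-i\vartheta(t)Y_\infty}\xi
\label{const}
\end{equation}
varies with $t$ by at most $C\varepsilon+Cr^{-1/2}+o(1)$.

The same holds for the reference system $V=0$, with a vector $\xi_0$ given by the Fermi sea of $h$ and any state of the $\gamma_a$. There $Y_\infty=S$, so $U=-1$. Mazur's lemma in the direct sum of the two representations supplies one cutoff $A$ for both systems. We now let $r\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $R$. Then (\ref{const}) is constant up to $o(1)$ in both systems, with the same $\chi$.

{\it Step 4: a full turn.} Choose $\phi(y)=\Phi((|y|-R^{1.02})/R)$. Here $\Phi(s)$ is $\pi-2\arctan s$, with its tails cut off smoothly on the scale $R^{0.01}$, so that it equals $2\pi$ for $s\leq-R^{0.01}$ and $0$ for $s\geq R^{0.01}$. At $t=0$ we have $\vartheta=2\pi$ and $W_0=-\Xi_0$. At $t_1=-R^{1.03}$ we have $\vartheta=0$. Normalizing $\chi(0)=0$, we get from Step 3
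\begin{equation}
e^{it_1K}\,\Xi_{t_1}\xi\simeq-U\,e^{i\chi(t_1)}\,\Xi_0\,\xi .
\label{turn}
\end{equation}

The operator $\Theta_0$ is multiplication by $\phi(\tilde y)$, and sites where this equals $2\pi$ do not contribute to $\Xi_0$. So $\Xi_0$ is supported in an interval of length $O(R^{1.01})$ around the point $x\sim R^{1.02}$ at which $\tilde y=R^{1.02}$. Likewise $\Xi_{t_1}$ is supported in an interval of length $O(R^{1.02})$ at distance of order $R^{1.03}$. Lemma 2 applies to both intervals.

We first compute the action of $\Xi_0$ on the Fermi sea on ${\bf Z}$, measuring $y$ from $x$. Let $\uparrow$ and $\downarrow$ be the eigenvectors of $\sigma$ with eigenvalues $1$ and $-1$. Without the cutoff in $\Phi$, the two species would be multiplied by $\bar z$ and $z$, where $z(y)=(y-iR)/(y+iR)$. The identity
$$
z(y)\bar z(y')-1=\frac{2iR(y-y')}{(y+iR)(y'-iR)}
$$
gives
\begin{equation}
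zP\bar z-P=|f_+\rangle\langle f_+|-|f_-\rangle\langle f_-|,\qquad
f_\pm(y)=\sqrt{\frac R\pi}\,\frac{e^{\pm ik_Fy}}{y+iR}.
\label{lev}
\end{equation}
Up to $o(1)$, the $f_\pm$ are unit vectors with momenta just above $\pm k_F$, so $f_+$ is empty and $f_-$ is filled.

The cutoff changes $\Phi$ by a function $\Psi$ with $|\Psi^{(j)}(s)|\leq C(R^{0.01}+|s|)^{-1-j}$ for $j=0,1$. The squared Hilbert--Schmidt norm of the resulting change in $zP\bar z$ is at most
$$
C\sum_{y\neq y'}\frac{|\Psi(y/R)-\Psi(y'/R)|^2}{(y-y')^2}=O(R^{-0.02}).
$$
For two Slater states, the squared Hilbert--Schmidt distance of their projections is the expected number of excitations of one relative to the other. If it tends to zero, the vectors agree asymptotically up to a phase. Hence $\Xi_0$ acts on the sea on ${\bf Z}$ as $\lambda XX'+o(1)$, where $|\lambda|=1$ and
$$
X=c_\downarrow^\dagger(f_+)c_\uparrow(\bar f_-),\qquad X'=c_\uparrow^\dagger(\bar f_+)c_\downarrow(f_-).
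$$
We may cut the four packets off outside the support of $\Xi_0$ at a cost $o(1)$. Lemma 2 then gives $\Xi_0\xi\simeq\lambda XX'\xi$, and the same relation for $\xi_0$, with the same $\lambda$.

Let $(XX')_{t_1}$ be obtained by applying $e^{-it_1h}$ to the four packets. Since $|t_1|\ll R^2$, the packets move rigidly up to $o(1)$, with reflection at the origin. At time $t_1$ all four are incoming and lie in the second of the two intervals above. In the reference system, (\ref{turn}) becomes
$$
\Xi_{t_1}\xi_0\simeq\lambda e^{i\chi(t_1)}(XX')_{t_1}\xi_0 .
$$
By Lemma 2 this relation also holds with $\xi$ in place of $\xi_0$.

We insert it in (\ref{turn}) for the interacting system and use (\ref{moller}). A superscript $\sharp$ will mean that $c$ is replaced by $c^\sharp$. At time zero the packets of $X$ are outgoing and those of $X'$ are incoming, so
$$
X^{\inn}X'^{\,\inn}\xi\simeq-U\,X^{\out}X'^{\,\inn}\xi .
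$$
The four packets are asymptotically orthogonal, $X^{\out}\simeq X$ and $X'^{\,\inn}\simeq X'$. Thus $(X'^{\,\inn})^\dagger$ asymptotically commutes with both $X^{\inn}$ and $X^{\out}$. Multiplying by it and using $(X'^{\,\inn})^\dagger X'^{\,\inn}\xi\simeq\xi$, we obtain
$$
X^{\out}\xi\simeq-UX^{\inn}\xi .
$$

Because $x\ll R^2$, the energy amplitudes of $f_+$ and $\bar f_-$ are, up to constant phases and $o(1)$, equal to $\sqrt2\,e^{-|p|-ipx/R}$ on $p>0$ and on $p<0$, respectively. Therefore, up to a phase that does not depend on $\sharp$,
$$
X^\sharp\xi\simeq I^\sharp\bigl(|\!\downarrow\rangle\langle\uparrow\!|,\varphi_*\bigr),\qquad \hat\varphi_*(p)=4\pi e^{-p-ipx/R}.
$$
By applying uniformly bounded functions of $K_R$ we can replace $\hat\varphi_*$ by any continuous function of compact support, and then, by density, by any $\hat\varphi$. Exchanging $a$ and $b$ gives the same relation for $|\!\uparrow\rangle\langle\downarrow\!|$. The matrix $E_{aa}-E_{bb}$ is a combination of these two, and the proof is complete. $\square$

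\medskip
{\it Proof of the Theorem.}
Let $M\geq M_0$. Pass to a further subsequence along which $\omega_L$ converges to a ground state, and take $\xi=\Omega$. By convergence of the dynamics, the spectral measures for $H-E_0$ of the vectors $O\psi$, with $O$ local and neutral, converge weakly to those of $O\Omega$ for $K$. Propositions 2 and 3 give
\begin{equation}
I^{\out}(E_{aa},\varphi)\simeq\sum_b{\sf O}_{ab}\,I^{\inn}(E_{bb},\varphi).
\label{kirch}
\end{equation}

We prove (i) first. Write $F_R(f)=\sum f_a(x/R)n_{a,x}$. Let ${\cal D}$ be the space of smooth, compactly supported real functions on the star that are constant near the center. Let $f$ be as in the Theorem and let $g\in{\cal D}$. The operator $F_R(g)$ commutes with $V$ for large $R$. By Lemma 1, (\ref{boson}) and (\ref{kirch}),
$$
[F_R(f)-\omega(F_R(f))]\Omega\simeq\sum_aI^{\inn}(E_{aa},({\cal E}f)_a),\qquad
K_RF_R(g)\Omega\simeq\sum_aI^{\inn}(E_{aa},-i({\cal E}g)_a').
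$$
Together with (\ref{gram}), this gives, for $s\geq0$,
\begin{equation}
{\rm Var}\,Z_R(f,t)\to\frac{\langle f,\Lambda f\rangle}{2\pi},\qquad
\langle F_R(f)\Omega,e^{-sK_R}K_RF_R(g)\Omega\rangle\to\frac{\langle\Lambda e^{-s\Lambda}f,\Lambda g\rangle}{2\pi}.
\label{two}
\end{equation}

We now work with the finite chain, taking $L=L(R)$ so large along our subsequence that the quantities under consideration are within $o(1)$ of their limits. Let ${\cal M}_t(g)$ be the Dynkin martingale of $F_R(g)$ in the rescaled time. Its jumps are $O(1/R)$. The rate of the predictable covariation of ${\cal M}(g)$ and ${\cal M}(\tilde g)$ is a function of the configuration, and its product with $\psi$ is
$$
\frac Rv\sum_{a,x}\nabla g_{a,R}(x)\,\nabla\tilde g_{a,R}(x)\,(c_{a,x}^\dagger c_{a,x+1}+{\rm h.c.})\,\psi .
$$
Since $2P(x,x+1)=v/\pi$, Lemma 1 shows that this rate converges in $L^2$ to $\pi^{-1}\langle\Lambda g,\Lambda\tilde g\rangle$. Martingales with uniformly vanishing jumps, whose predictable covariations converge in probability to deterministic linear functions of time, converge jointly to Brownian motions \cite{EK}. This applies to the ${\cal M}(g)$.

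For $s_1<s_2\leq t$, the covariance of $Z_R(f,t)$ with ${\cal M}_{s_2}(g)-{\cal M}_{s_1}(g)$ is
$$
2\int_{s_1}^{s_2}\langle F_R(f)\Omega,e^{-(t-s)K_R}K_RF_R(g)\Omega\rangle\,ds+o(1).
$$
Let $g_s$ be a ${\cal D}$-valued step function of $s\leq t$ with bounded support. Then (\ref{two}) gives
$$
{\bf E}\Bigl(Z_R(f,t)-\int d{\cal M}_s(g_s)\Bigr)^2\to\frac1\pi\int_{-\infty}^t\bigl\|\Lambda(e^{-(t-s)\Lambda}f-g_s)\bigr\|^2ds .
$$
The right side can be made arbitrarily small, because ${\cal D}$ is dense in the form domain of $\Lambda^2$. Any finite family of variables $Z_R(f,t)$ is thus approximated by asymptotically Gaussian variables. The limiting covariance at times $t$ and $t'$ is
$$
\frac1\pi\int_{-\infty}^{\min(t,t')}\langle\Lambda e^{-(t-s)\Lambda}f,\Lambda e^{-(t'-s)\Lambda}\tilde f\rangle\,ds
=\frac1{2\pi}\langle f,\Lambda e^{-|t-t'|\Lambda}\tilde f\rangle ,
$$
which proves (i).

For (ii), let $\nu_L$ be the spectral measure of $i[H,N_a]\psi={\cal J}_{E_{aa}}\psi$, and let $\nu$ be its limit. By (\ref{cov}),
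\begin{equation}
{\rm Var}\,Q_a(t)=2\int\frac{1-e^{-tE}}{E^2}\,\nu_L(dE).
\label{varq}
\end{equation}
To pass to the limit, split $N_a$ into $\sum_xA_R(x)n_{a,x}$ and the rest. The first part has norm at most $2R$, and the second has Dirichlet form at most $C/R$. Hence $\int_0^\varepsilon E^{-1}\nu_L(dE)\leq C(\varepsilon R^2+1/R)$, uniformly in $L$. No mass escapes to $E=0$, so (\ref{varq}) holds in the limit with $\nu$ in place of $\nu_L$.

The current ${\cal J}_{E_{aa}}$ has mean zero, so no multiple of $\Omega$ occurs in (\ref{cons}). With (\ref{kirch}) it gives
$$
(R/v)\,\hat\varphi(K_R){\cal J}_{E_{aa}}\Omega\simeq-2I^{\inn}(E_{aa}-M^{-1}1,\varphi).
$$
Choose $\varphi$ with $\hat\varphi\neq0$ on $[0,1]$, apply the function $1_{[0,1]}/\hat\varphi$ of $K_R$, and take norms using (\ref{gram}). We find
$$
\nu([0,E])\sim\Bigl(1-\frac1M\Bigr)\frac{E^2}{2\pi^2}\qquad(E\to0).
$$
Integration by parts in (\ref{varq}) now gives (\ref{flux}). $\square$

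\medskip
In summary, for all sufficiently large $M$ we have determined the large-scale fluctuations of vicious walkers on a star, at every density and every positive junction rate. The contact rule produces a Coulomb interaction that crosses the junction with the factor $2/M$. Proposition 3 shows that for any $M\geq3$ only two reflection laws occur: this one for integer spin, and that of disconnected legs for half-integer spin. We have not excluded half-integer spin for $3\leq M<M_0$, although it is not expected to occur. That range, and the end points of walkers conditioned to survive for a finite time, which are case (A) of \cite{KT}, remain open.

\end{document}
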